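\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{exa}[theorem]{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\lm}{\lambda_{\max}}
\newcommand{\la}{\lessapprox}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\spec}{spec}

\title{Extreme Eigenvalues of Random Matrix Ensembles Periodic under a Finite Group}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Kolo\u{g}lu, Kopp and Miller, and later Van Peski, showed that for fixed $k$ the limiting spectral distribution of a real symmetric $k$-block circulant ensemble is that of the $k\times k$ GUE. We prove that this correspondence also governs the extreme eigenvalues, uniformly in $k$, and that it holds with any finite group in place of the cyclic group. The entries are assumed to have finite moments of all orders, and those fixed by transposition have the usual GOE variance (the latter is unnecessary for cyclic groups). For a matrix of size $N$, the joint distribution function of the largest and smallest eigenvalues in all irreducible representations is then within $O(N^{-c})$ of the one for independent finite GOE, GUE and GSE matrices. This determines the whole passage from Tracy--Widom to Gumbel fluctuations for block circulant ensembles, and the law of the second eigenvalue of a dense random Cayley graph of any finite group.
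\end{abstract}

\maketitle

\section{Introduction}

Universality for a random matrix can be asked at two resolutions. At the coarse one, the question is whether the histogram of eigenvalues forgets the law of the entries. At the fine one, it is whether an individual eigenvalue does, on the scale of its own fluctuations. In both cases the answers are expressed through the classical Gaussian ensembles, which we normalize as follows.

\begin{defi}
For $\beta=1,2,4$, let $\mathrm{G}\beta\mathrm{E}(\ell)$ be the random self-adjoint $\ell\times\ell$ matrix over the reals, complex numbers or quaternions whose density is proportional to $\exp(-\frac{\beta\ell}{4}\sum_{j=1}^\ell\lambda_j^2)$, where the $\lambda_j$ are the eigenvalues. These are the GOE, GUE and GSE. We write $F_{\beta,\ell}(x)=\Prob(\lm\le x)$.
\end{defi}

As $\ell\to\infty$, $F_{\beta,\ell}(2+t\ell^{-2/3})$ converges to a continuous, strictly increasing distribution function $\mathrm{TW}_\beta(t)$, the Tracy--Widom law \cite{TW}. For patterned matrices, much more is known at the coarse resolution than at the fine one. A basic example is the following.

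\begin{defi}\label{def:circ}
Let $N=kn$. The \textbf{$k$-block circulant ensemble} is the real $N\times N$ matrix whose entries satisfy $a_{i,j}=a_{j,i}=a_{i+k,j+k}$, with indices modulo $N$, and are otherwise iid with a fixed law of mean $0$, variance $1$ and finite higher moments.
\end{defi}

Kolo\u{g}lu, Kopp and Miller \cite{KKM} found that for fixed $k$, after division by $\sqrt N$, its spectral measure converges to the mean eigenvalue distribution $\mu_k$ of $\mathrm{GUE}(k)$. Van Peski \cite{VP} explained this as an instance of a general correspondence between periodic ensembles and finite Gaussian ones. He also asked whether the correspondence says anything about finer statistics, which the method of moments does not reach.

For the largest eigenvalue the two ends of the family are understood. When $k=N$ the matrix is a Wigner matrix and the fluctuations are Tracy--Widom \cite{So,EYY,LY}. When $k=1$ they are Gumbel \cite{BS}. We know of no result on the fluctuations when $k$ and $N/k$ both grow. The edge universality theorem for correlated matrices in \cite{AEKS} assumes decay of correlations and a nondegenerate covariance, and a nontrivial exact symmetry violates these assumptions.

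Block circulant matrices are those commuting with a free action of $\Z/n\Z$, so one may put any finite group in its place. For $k=1$ this includes the adjacency matrices of random Cayley graphs, whose second eigenvalue was bounded by Alon and Roichman \cite{AR}. Adamczak \cite{Ad} studied the spectral measures of non-symmetric convolution operators on finite groups, and listed their norm among his open questions. Bandeira, Kunisky, Mixon and Zeng \cite{BKMZ} estimated the order of the norm for Gaussian entries. The universality theory of Brailovskaya and van Handel \cite{BvH} treats general entries and locates the extreme eigenvalues to leading order. For a block of dimension $d$, however, its error is at least of order $d^{-1/2}$, whereas the fluctuations have order $d^{-2/3}$.

In this paper we determine the fluctuations. By Dyson's threefold way \cite{Dy}, a symmetric matrix commuting with a group splits into real, complex and quaternionic blocks, one for each irreducible representation. The blocks are all built from the same random variables, and in general the entries within one block are dependent. Theorem \ref{thm:main} shows that, under moment assumptions and a normalization of the entries fixed by transposition, the extreme eigenvalues of all blocks jointly behave like those of \emph{independent} Gaussian ensembles. The error is a power of $N$, uniformly in the group and in $k$. For the ensemble of Definition \ref{def:circ} this gives
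\[
\Prob\big(\lm\le x\sqrt N\big)=\exp\Big(-\frac N2\,\mu_k\big((x,\infty)\big)\Big)+o(1)\qquad\text{whenever } N/k\to\infty,
\]
however $k$ behaves. Thus the finite GUE describes the last eigenvalue as well as the histogram. For random Cayley graphs of large enough degree we obtain the law of the second eigenvalue, together with a range of degrees in which they are almost never Ramanujan. In contrast, a random regular graph of fixed degree is Ramanujan with probability about $69\%$ \cite{HMY}.

The proof uses no local law for non-Gaussian matrices. We take resolvents at real points just outside the spectrum, where they serve as barriers in the sense of \cite{BSS}. We then compare the two ensembles on a single smooth test function, which is supported where all the resolvent estimates needed for the comparison already hold. The resolvent comparison descends from \cite{EYY}. The interpolation and the self-consistent use of resolvent bounds are taken from \cite{KY}, and the smooth maximum from \cite{Ch,CCK}. The errors are summed using Schur orthogonality. This gains a power of $N$ unless a representation has dimension close to the square root of $N$. In that case we gain instead by showing that eigenvectors near the edge are nearly orthogonal to their translates by most group elements.

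\section{Preliminaries and main theorem}

Throughout, $G$ is a group of order $n$, $k\ge1$, and $N=kn$. We write $\|\cdot\|$ and $\|\cdot\|_2$ for the operator and Hilbert--Schmidt norms of a matrix, and $\langle\cdot\rangle$ for its normalized trace.

\begin{defi}
A \textbf{class} is a set $a=\{(i,j,g),(j,i,g^{-1})\}$ with $1\le i,j\le k$ and $g\in G$. It is \textbf{fixed} if it has one element, that is, if $i=j$ and $g^2=1$. Given independent real random variables $\xi_a$, the \textbf{$(G,k)$-periodic ensemble} is the symmetric $N\times N$ matrix
\[
W_{(i,g),(j,h)}=N^{-1/2}\xi_a,\qquad\text{where } a\ni(i,j,g^{-1}h).
\]
\end{defi}

For trivial $G$ this is a Wigner matrix, and for $G=\Z/n\Z$ it is a normalized $k$-block circulant matrix.

Let $\Pi$ contain one irreducible unitary representation of $G$ from each equivalence class, with complex conjugates identified. For $\pi\in\Pi$ let $m_\pi$ be its dimension, and put
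\[
d_\pi=km_\pi,\qquad m_*=\max_\pi m_\pi .
\]
Note that $km_*^2\le N$. For the class $a$ of $(i,j,g)$, define
\[
B_a=E_{ij}\otimes\pi(g)+E_{ji}\otimes\pi(g)^*,
\]
keeping only the first term if $a$ is fixed. Decomposing the regular representation shows that $W$ is unitarily equivalent to a direct sum of copies of the $d_\pi\times d_\pi$ Hermitian matrices
\begin{equation}
W_\pi=N^{-1/2}\sum_a\xi_aB_a
\end{equation}
and their complex conjugates. We call $W_\pi$ the \textbf{sector} of $\pi$.

According as $\pi$ is of real, complex or quaternionic type, let $H_\pi$ be distributed as $\mathrm{GOE}(d_\pi)$, $\mathrm{GUE}(d_\pi)$ or $\mathrm{GSE}(d_\pi/2)$. We view each as a complex $d_\pi\times d_\pi$ matrix. In the first and last cases we choose the basis so that the $\pi(g)$ are real or quaternionic matrices.

Our assumptions involve a number $0<\delta\le 1/1000$ and a sequence of constants $(C_r)_{r\geq 1}$.
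\begin{itemize}
\item[(A1)] The $\xi_a$ have a common law $X$ on non-fixed classes and a common law $X'$ on fixed classes. Both are centered, and $\E X^2=1$. Either $\E X'^2=2$, or $\E X'^2\le2$ and $G$ has at most one element of order two.
\item[(A2)] For some $K_0\ge1$ and all $r\ge1$, the $L^r$ norms of $X$ and $X'$ are at most $C_rK_0$. Either $K_0\le N^{1/1000}$, or $k=1$ and $K_0m_*\le N^{1/2-\delta}$.
\end{itemize}
Fixed laws with finite moments satisfy (A2) with $K_0=1$. Larger $K_0$ allows sparse matrices.

\begin{theorem}\label{thm:main}
Assume \textup{(A1)} and \textup{(A2)}. There are $c>0$ and $C<\infty$, depending only on $\delta$ and $(C_r)$, such that for every finite group $G$, every $k\ge1$ and all closed intervals $J_\pi\subset\R$, bounded or not,
\[
\Big|\Prob\big(\spec W_\pi\subset J_\pi\text{ for all }\pi\in\Pi\big)-\prod_{\pi\in\Pi}\Prob\big(\spec H_\pi\subset J_\pi\big)\Big|\le CN^{-c}.
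\]
\end{theorem}

\begin{remark}
The variance $2$ in (A1) is the familiar variance of the GOE diagonal. Some such condition is needed, since for $G=(\Z/2\Z)^r$ and $k=1$ every class is fixed.
\end{remark}

\begin{cor}\label{cor:circ}
Let $\lm$ be the largest eigenvalue of the $k$-block circulant ensemble, divided by $\sqrt N$. Let $n=N/k$ and $n_2=\lfloor(n-1)/2\rfloor$, and let $n_1=n-2n_2\in\{1,2\}$. Then, uniformly in $k$ and $x$,
\begin{equation}\label{eq:circ}
\Prob(\lm\le x)=F_{1,k}(x)^{n_1}F_{2,k}(x)^{n_2}+O(N^{-c}).
\end{equation}
\begin{enumerate}
\item If $n$ is fixed and $k\to\infty$, then $\Prob(k^{2/3}(\lm-2)\le t)\to\mathrm{TW}_1(t)^{n_1}\mathrm{TW}_2(t)^{n_2}$.
\item Let $n\to\infty$, with $k=k(n)$ arbitrary, and put $T(x)=\frac N2\mu_k((x,\infty))$. Then
\[
\Prob(\lm\le x)=e^{-T(x)}+o(1)
\]
uniformly in $x$. If $b_0,b_1$ are defined by $T(b_0)=1$ and $T(b_1)=1/e$, then $(\lm-b_0)/(b_1-b_0)$ converges to the Gumbel law $\exp(-e^{-t})$.
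\end{enumerate}
\end{cor}

So Tracy--Widom fluctuations are lost as soon as the number of blocks diverges. The location changes much later. For example, if $(\log n)/k\to\alpha\in(0,\infty)$, then \eqref{eq:circ} and the large deviation principle for the GUE \cite[\S2.6]{AGZ} show that $\lm$ converges in probability to the solution of $\int_2^x\sqrt{t^2-4}\,dt=\alpha$.

Next let $S\subset G$ contain each element independently with probability $p\le1/2$. The \textbf{random Cayley graph} joins $h$ to $hg$ for every $h\in G$ and $g\in S$. It is a regular multigraph of degree $2|S|$. On the functions orthogonal to the constants, let $\lambda_2$ be the largest eigenvalue of its adjacency matrix and $\lambda_*$ the largest in absolute value.

\begin{cor}\label{cor:cayley}
Take $k=1$. Suppose that $p\ge n^{-1/500}$, or that $pn\ge n^{\alpha}m_*^2$ for a fixed $\alpha>0$. Then, uniformly in $G$ and $x$,
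\[
\Prob\Big(\lambda_2\le x\sqrt{2np(1-p)}\Big)=\prod_{\pi\ne1}\Prob\big(\lm(H_\pi)\le x\big)+O(n^{-c}).
\]
The same holds for $|\lambda_*|$, with $\|H_\pi\|$ in place of $\lm(H_\pi)$. If in addition $p\le m_*^{-2/3}$, then the Ramanujan bound $\lambda_2\le2\sqrt{2|S|-1}$ holds with probability tending to $0$ as $n\to\infty$.
\end{cor}

\begin{exa}
For $G=\mathrm{PSL}_2(q)$ we have $n\asymp q^3$ and $m_*\asymp q$. The law of $\lambda_2$ is therefore identified for $p\ge q^{-1+\alpha}$. The graph is almost never Ramanujan for $q^{-1+\alpha}\le p\le(q+1)^{-2/3}$.
\end{exa}

\begin{exa}
Let $G$ be the alternating group $A_r$ and let $p$ be constant. For large $r$ there is a real representation of dimension $r-1$. The other nontrivial ones number $e^{O(\sqrt r)}$ and have dimension at least $r(r-3)/2$. By the bound $1-F_{\beta,\ell}(2+t)\le Ce^{-c\ell t^{3/2}}$ for $0<t\le1$ \cite{LR} and the Tracy--Widom limit, their joint maximum is $2+o(r^{-2/3})$ in probability. Hence $r^{2/3}\big(\lambda_2/\sqrt{2np(1-p)}-2\big)$ converges in law to $\max(\zeta_1,0)$, where $\zeta_1$ has law $\mathrm{TW}_1$.
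\end{exa}

\section{Proof of Theorem \ref{thm:main}}

We may assume that $N$ is large. Put $L=N^\varepsilon$, where $\varepsilon>0$ is small in terms of $\delta$. We write $A\la B$ if $A\le L^CB$ for an absolute constant $C$. Only finitely many such constants occur, and we choose $\varepsilon$ so that $L^C\le N^{\delta/2}$ for all of them.

An \textbf{edge} is a pair $e=(\pi,\pm)$. We put $W_e=\pm W_\pi$ and $\eta_e=d_\pi^{-2/3}$, and we drop subscripts when one edge is under discussion. Let $\mathcal V_e$ consist of the standard basis of $\C^d$ together with the flat vector $d^{-1/2}(1,\dots,1)$.

\begin{defi}
Let $y=(y_e)$ be real numbers. If $\lm(W_e)<y_e$ for every edge $e$, put $R_e=(y_e-W_e)^{-1}$ and
\[
Z(y)=\max_e\ \max_{v,v'\in\mathcal V_e}\ d^{1/3}\,|v^*(R_e-I)v'|.
\]
Otherwise put $Z(y)=\infty$.
\end{defi}

\subsection{The Gaussian ensemble}

By the \emph{Gaussian ensemble} we mean the case $X\sim\mathcal N(0,1)$, $X'\sim\mathcal N(0,2)$. The first lemma is classical; compare \cite{Dy,Ad,BKMZ}.

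\begin{lemma}\label{lem:decomp}
In the Gaussian ensemble the $W_\pi$, $\pi\in\Pi$, are independent, and $W_\pi$ has the law of $H_\pi$.
\end{lemma}

\begin{proof}
By the Wedderburn decomposition of $\R[G]$, the map $W\mapsto(W_\pi)_{\pi\in\Pi}$ is a linear bijection onto the product of the spaces of self-adjoint real, complex or quaternionic matrices. The density of $W$ is proportional to $\exp(-\frac k4\Tr W^2)$. This equals the product of $\exp(-\frac{d_\pi}4\Tr W_\pi^2)$ over all irreducible representations. In that product each complex type is counted twice, and in a quaternionic sector each eigenvalue is counted twice.
\end{proof}

\begin{lemma}\label{lem:anti}
Let $P^{\mathrm g}(x)$ be the probability that $\lm(W_e)\le x_e$ for all $e$ in the Gaussian ensemble. For $t\ge0$,
\[
P^{\mathrm g}(x+t\eta)-P^{\mathrm g}(x)\le Ct\sqrt{\log N}.
\]
\end{lemma}

\begin{proof}
Fix a sector. Let $F$ be the distribution function of $\lm(H_\pi)$, and write $\bar F=1-F$. We use two convexity properties. The density of the ordered eigenvalues is log-concave, so $F'$ and $\bar F$ are log-concave by Pr\'ekopa's theorem \cite{Pr}. Also $\lm$ is a convex function of a Gaussian vector, so $\gamma=\Phi_0^{-1}\circ F$ is concave by Ehrhard's inequality \cite{Eh}. Here $\Phi_0$ is the standard normal distribution function.

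By the Tracy--Widom limit, the quantiles of $F$ satisfy $x_{1/2}-x_{1/4}\ge c\eta$ for all $d$. Since $F'\circ F^{-1}$ is concave and nonnegative, it is at least $\frac14\max F'$ on $[\frac14,\frac12]$. Hence $\max F'\le C/\eta$. For $x\ge x_{1/2}$, concavity gives $\gamma'(x)\le C/\eta$. Using $F'=\gamma'\,\Phi_0'(\gamma)$ there, we obtain for all $x$ that
\[
\eta F'\le C\bar F\sqrt{\log(e/\bar F)}\le C\sqrt{\log N}\,(\bar F+N^{-2}).
\]

Now $P^{\mathrm g}(x+t\eta)$ is a product of factors $p_\pi(t)$. Let $s_\pi$ be the sum of the probabilities that the two edges of $\pi$ exceed their thresholds. Then $p_\pi\le1-s_\pi/2$ and $p_\pi'\le C\sqrt{\log N}(s_\pi+N^{-2})$. With $s=\sum_\pi s_\pi$, the derivative of the product is at most $C\sqrt{\log N}\,(se^{1-s/2}+N^{-1})$, which is $O(\sqrt{\log N})$.
\end{proof}

\begin{lemma}\label{lem:greg}
Let $y_e^\circ=2+L\eta_e$. In the Gaussian ensemble, with probability at least $1-N^{-5}$, we have $Z(y^\circ)\le L^2$ and $|\lm(W_e)-2|\le L\eta_e/2$ for all $e$.
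\end{lemma}

\begin{proof}
Fix an edge. Every exceptional event below has probability smaller than any power of $N$, so union bounds are harmless.

If $d\le L$, Gaussian concentration gives $\|W_e\|\le L^{1/4}$, while $L\eta\ge L^{1/3}$. Then $\|R\|\le1$ and both claims follow.

Let $d>L$. We use the rigidity theorem for $\beta$-ensembles \cite[Theorem 2.4]{BEY}. It implies that for each $\kappa>0$, outside an event of probability $e^{-\ell^{c}}$ with $c=c(\kappa)>0$, every eigenvalue of $\mathrm{G}\beta\mathrm{E}(\ell)$ lies within $\ell^{-2/3+\kappa}$ of the corresponding semicircle quantile. So the deviations are at most $L^{1/10}\eta$. This gives the claim about $\lm$, and shows that the $j$th largest eigenvalue satisfies $y^\circ-\lambda_j\ge L\eta/2+c(j/d)^{2/3}$. Therefore $\|R\|_2^2\le Cd^{4/3}$. It also shows that $\langle R\rangle$ is within $CL^{1/10}d^{-1/3}$ of the semicircle integral of $(y^\circ-\lambda)^{-1}$, and that integral is $1+O(\sqrt{L\eta})$.

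Condition on the eigenvalues. For a unit vector $v$, real in the GOE case, invariance shows that $v^*Rv$ is the average of the eigenvalues of $R$ with weights $\chi_j/\sum_i\chi_i$, where the $\chi_j$ are iid $\chi^2_\beta$ variables. Bernstein's inequality gives $|v^*Rv-\langle R\rangle|\le L\|R\|_2/d\le CLd^{-1/3}$. Polarization finishes the proof.
\end{proof}

\subsection{Reduction to a comparison}

Put $K=3LK_0$. The main step is the following.

\begin{prop}\label{prop:comp}
Let $\xi$ and $\xi'$ be two families which satisfy \textup{(A1)} and are bounded in absolute value by $K$, where $K_0$ obeys one of the two upper bounds in \textup{(A2)}. Let $|y_e-2|\le2L\eta_e$ for all $e$, and let $1\le\Lambda\le L^8$. Then
\[
\Prob_{\xi'}\big(Z(y)\le\Lambda\big)\le\Prob_{\xi}\big(Z(y)\le4\Lambda\big)+N^{-\delta/2}.
\]
\end{prop}

\begin{proof}[Proof of Theorem \ref{thm:main}, assuming Proposition \ref{prop:comp}]
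In both the given ensemble and the Gaussian one, set to zero the variables exceeding $LK_0$ in absolute value. Then center the variables, and rescale them to restore the variances (omit the rescaling for $X'$ if $\E X'^2<2$). By (A2), this changes $W$ by at most $N^{-10}$ in norm, with probability at least $1-N^{-10}$. The two truncated ensembles satisfy the hypotheses of the proposition.

By Lemma \ref{lem:greg}, the truncated Gaussian ensemble has $Z(y^\circ)\le2L^2$ with probability $1-O(N^{-5})$. By the proposition, both truncated ensembles have $Z(y^\circ)\le8L^2$ with probability $1-O(N^{-\delta/2})$.

Suppose that $Z(y^\circ)\le8L^2$, that $|y_e-2|\le2L\eta_e$, and that $\lm(W_e)\le y_e-\eta_e/L$ for all $e$. We claim that $Z(y)\le L^8$. Let $R^\circ$ be the resolvent at $y^\circ$. Then
\[
R-R^\circ=(y^\circ-y)\,R^\circ\big(I+(y^\circ-y)R\big)R^\circ .
\]
Here $|y^\circ-y|\le3L\eta$, and the middle factor has norm at most $4L^2$. Summing over coordinates gives $\|R^\circ v\|^2\le CL^4d^{1/3}$ for $v\in\mathcal V$. Hence $|v^*(R-R^\circ)v'|\le CL^7d^{-1/3}$, which proves the claim.

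Take $y=x+\eta/L$ in the claim and in the proposition. For either ordering of the two truncated ensembles we get
\[
\Prob_{\xi'}\big(\lm(W_e)\le x_e\ \forall e\big)\le\Prob_{\xi}\big(\lm(W_e)\le x_e+\eta_e/L\ \forall e\big)+O(N^{-\delta/2}),
\]
provided that $|x_e-2|\le\frac32L\eta_e$. Undoing the truncation moves the thresholds by at most $N^{-10}$. Lemmas \ref{lem:decomp} and \ref{lem:anti} now prove the theorem, with error $O(L^{-1}\sqrt{\log N})$, whenever all thresholds satisfy $|x_e-2|\le L\eta_e$.

For general thresholds, move each $x_e$ to the nearest point of $[2-L\eta_e,2+L\eta_e]$. Lowering thresholds in this way has a negligible effect on both probabilities, by Lemma \ref{lem:greg} and the case $x=y^\circ$ just proved. If some threshold has to be raised, both probabilities are negligible even after the move, again by Lemma \ref{lem:greg} and the case just proved.
\end{proof}

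\subsection{Derivatives of resolvent entries}

Fix $y$ and $\Lambda$ as in the proposition. An \textbf{observable} is a function of the variables $(\xi_a)$ of the form
\[
F=\Lambda^{-1}d^{1/3}\operatorname{Re}\big(\iota\,v^*(R_e-I)v'\big),\qquad\iota\in\{\pm1,\pm\sqrt{-1}\},\quad v,v'\in\mathcal V_e .
\]
We call a configuration $(\xi_a)$ \textbf{regular} if $Z(y)\le8\Lambda$. Everything in this subsection is deterministic and refers to a regular configuration. The sign of the edge plays no role, and we absorb it into $B=B_a$. Note that $\|B\|\le2$.

Fix $F$, and put $u=Rv$ and $u'=Rv'$. Split these vectors into $k$ blocks $u_i,u_i'\in\C^m$, and let $z_i=\|u_i\|+\|u_i'\|$. Every coordinate of $u-v$ and of $u'-v'$ is $\la d^{-1/3}$ in absolute value. Since $d=km$, this gives
\begin{equation}\label{eq:z}
\max_iz_i^2\la m^{1/3},\qquad\sum_iz_i^2\la d^{1/3},\qquad\sum_iz_i^3\la m^{1/2},\qquad\sum_iz_i^4\la m^{2/3}.
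\end{equation}
For the class $a$ of $(i,j,g)$, let $R_a$ and $\mathring R_a$ be the compressions of $R$ and $R-I$ to the blocks $i,j$. They do not depend on $g$, and
\begin{equation}\label{eq:Ra}
\|\mathring R_a\|_2\la md^{-1/3},\qquad\|R_a\|\la m^{2/3}.
\end{equation}
Writing $\partial_a=\partial/\partial\xi_a$, we have
\begin{equation}\label{eq:der}
\partial_a^r(v^*Rv')=r!\,N^{-r/2}\,u^*B(R_aB)^{r-1}u'.
\end{equation}
Put $b_a=\|R_aBu\|+\|R_aBu'\|$, and define
\begin{align*}
f_1(a)&=d^{1/3}N^{-1/2}|u^*Bu'|,& f_2(a)&=d^{1/3}N^{-1}(z_i+z_j)b_a,\\
f_3(a)&=d^{1/3}N^{-3/2}b_a^2,& f_4(a)&=m^{2/3}N^{-1/2}f_3(a).
\end{align*}
By \eqref{eq:z}--\eqref{eq:der},
\begin{equation}\label{eq:theta}
|\partial_a^rF|\la f_r(a)\la\theta^r\quad(1\le r\le4),\qquad\text{where }\theta=k^{1/3}m_*^{2/3}N^{-1/2}\le N^{-1/6}.
\end{equation}
In both cases of (A2) we have $K\theta\la N^{-\delta}$.

\begin{lemma}\label{lem:stable}
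Start from a regular configuration and change one variable $\xi_a$ by at most $2K$. Then the inequalities $\lm(W_e)<y_e$ persist, and each observable changes by $\la K\theta$. At the new point,
\[
|\partial_aF|\la f_1+Kf_2,\qquad|\partial_a^rF|\la f_r\quad(r=2,3,4),
\]
where the $f_r$ are computed at the original point.
\end{lemma}

\begin{proof}
The perturbation $\Delta$ of $W_e$ is supported on the blocks $i,j$. Therefore $\|R^{1/2}\Delta R^{1/2}\|\le\|\Delta\|\|R_a\|\la K\theta$, which is $o(1)$. So $y-W_e-\Delta$ is positive definite, and the Taylor series given by \eqref{eq:der} converges. For $r\ge3$ we have $|u^*B(R_aB)^{r-1}u'|\le2b_a^2(2\|R_a\|)^{r-3}$, and also $f_3\la\theta f_2$. Summing the geometric series gives the claims.
\end{proof}

The sums over $g$ are controlled by the Schur orthogonality relations
\[
\sum_g|x^*\pi(g)x'|^2=\frac nm\|x\|^2\|x'\|^2,\qquad\sum_g\|Y\pi(g)x\|^2=\frac nm\|Y\|_2^2\|x\|^2 .
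\]
Let $\sum_{(ij)}$ denote the sum over classes with a given pair of indices $i,j$. With \eqref{eq:Ra}, these relations give
\begin{equation}\label{eq:schur}
\begin{gathered}
\sum_{(ij)}|u^*Bu'|^r\la\frac nm(z_iz_j)^r\quad(r=2,3,4),\\
\sum_{(ij)}\|\mathring R_aBu\|^2\la nmd^{-2/3}(z_i+z_j)^2,\qquad\sum_{(ij)}b_a^2\la nm^{1/3}(z_i+z_j)^2 .
\end{gathered}
\end{equation}
The second bound holds for $u'$ as well.

\begin{lemma}\label{lem:four}
We have
\[
\sum_af_1^2\la d^{1/3},\qquad\sum_a\big(f_1^4+f_2^2+f_3^{4/3}+f_4\big)\la(km^2)^{5/6}/N.
\]
If $G$ has at most one element of order two, then $\sum_{a\ \mathrm{fixed}}(f_1^2+f_2)\la N^{-1/3}$.
\end{lemma}

\begin{proof}
Insert \eqref{eq:z} into \eqref{eq:schur}, and use $N=kn$ and $d=km$. This gives
\begin{align*}
\sum f_1^2&\la d^{2/3}N^{-1}\tfrac nm\,d^{2/3}=d^{1/3},\\
\sum f_1^4&\la d^{4/3}N^{-2}\tfrac nm\,m^{4/3}=k^{1/3}m^{5/3}/N,\\
\sum f_2^2&\la d^{2/3}N^{-2}\,nm^{1/3}\,km^{2/3}=k^{2/3}m^{5/3}/N,\\
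\sum f_3&\la d^{1/3}N^{-3/2}\,nm^{1/3}\,kd^{1/3}=k^{2/3}m/\sqrt N .
\end{align*}
Hence $\sum f_4\la k^{2/3}m^{5/3}/N$. Since $\max f_3\la k^{1/3}m^2N^{-3/2}$, we also get $\sum f_3^{4/3}\la k^{7/9}m^{5/3}/N$.

Under the last hypothesis there are at most two fixed classes for each $i$. For these, $f_1^2\la d^{2/3}z_i^4/N$ and $f_2\la d^{1/3}m^{2/3}z_i^2/N$. By \eqref{eq:z} the sum is $\la(km^2)^{2/3}/N\le N^{-1/3}$.
\end{proof}

The third-order terms are larger, and one of them requires cancellation. Define
\[
\omega_\pi=k^{1/3}m_\pi N^{-1/2}\le k^{-1/6}.
\]

\begin{lemma}\label{lem:three}
Let $F$ and $\tilde F$ be observables in the sectors $\pi$ and $\tilde\pi$. Let $|\kappa_a|\le1$, with $\kappa_a$ constant on the classes with $i\ne j$. Then
\begin{equation}\label{eq:three}
\sum_a|\partial_aF|^3\la\omega_\pi,\qquad\sum_a|\partial_a\tilde F|\,|\partial_a^2F|\la\omega_{\tilde\pi}^{1/6}\omega_\pi^{5/6},\qquad\Big|\sum_a\kappa_a\partial_a^3F\Big|\la\omega_\pi .
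\end{equation}
\end{lemma}

\begin{proof}
The first sum is $\la dN^{-3/2}\frac nm(\sum z_i^3)^2\la m/\sqrt N$.

For the second, apply Cauchy--Schwarz within each $\sum_{(ij)}$ and use \eqref{eq:schur}. The sum is
\[
\la\tilde d^{-1/6}\cdot d^{1/3}N^{-1}n^{1/2}m^{1/6}\sum_{i,j}\tilde z_i\tilde z_j(z_i^2+z_j^2).
\]
H\"older's inequality and \eqref{eq:z} give $\sum\tilde z_iz_i^2\la\tilde m^{1/6}m^{1/3}$ and $\sum\tilde z_j\la k^{2/3}\tilde m^{1/6}$. The result is $k^{1/3}\tilde m^{1/6}m^{5/6}/\sqrt N$, as claimed.

In the third sum, the classes with $i=j$ contribute at most
\[
\sum_{i=j}|\partial_a^3F|\la d^{1/3}N^{-3/2}\,nm^{1/3}d^{1/3}\le m/\sqrt N.
\]
For $i\ne j$, the matrix $B^2$ is the projection onto the blocks $i,j$, so
\[
BR_aBR_aB=B+\mathring R_aB+B\mathring R_a+B\mathring R_aB\mathring R_aB .
\]
By \eqref{eq:schur} and Cauchy--Schwarz, the last three terms contribute
\[
\la d^{1/3}N^{-3/2}\,n\big(m^{1/2}d^{-1/3}+md^{-2/3}\big)\,kd^{1/3}=\big(k^{1/3}m^{5/6}+m\big)/\sqrt N .
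\]
The sum of the first term over $g$ vanishes unless $\pi$ is trivial. In that case $d=k$ and $\sum_{i\neq j}B_a=\pm n(kww^*-I)$, where $w$ is the flat vector. Since $w\in\mathcal V$, we have $|u^*w|,|w^*u'|\la1$. The contribution is therefore $\la k^{1/3}N^{-3/2}n(k+k^{1/3})\la k^{1/3}/\sqrt N$.
\end{proof}

\subsection{Representations of nearly maximal dimension}

Lemma \ref{lem:three} gives no gain when $k$ is bounded and $m^2$ is comparable to $n$, as happens for the affine group of a finite field. Call $\pi$ \textbf{critical} if $\omega_\pi>N^{-1/400}$. In that case
\begin{equation}\label{eq:crit}
k\le N^{6/400},\qquad d\ge N^{1/2-1/400}.
\end{equation}

We use the following result. It is the sharp matrix concentration inequality of \cite{BvH}, which builds on \cite{BBvH}, combined with Lehner's formula \cite{Le}. Let $Y_0$ be a deterministic Hermitian $d\times d$ matrix. Let $Y=\sum Y_a$ be a sum of independent centered Hermitian matrices with $\|Y_a\|\le\rho$. Put $\sigma^2=\|\E Y^2\|$ and $\nu^2=\sup_{\|M\|_2=1}\E|\Tr MY|^2$. Then for each positive definite $Q$ and each $t>0$, with probability at least $1-2de^{-t}$,
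\begin{equation}\label{eq:bvh}
\begin{split}
\lm(Y_0+Y)\le{}&\lm\big(Y_0+Q^{-1}+\E\,YQY\big)\\
&+C\big(\nu^{1/2}\sigma^{1/2}(\log d)^{3/4}+\nu t^{1/2}+\rho^{1/3}\sigma^{2/3}t^{2/3}+\rho t\big).
\end{split}
\end{equation}

\begin{lemma}\label{lem:crit}
Suppose that $K_0\le N^{1/1000}$, and that the $\xi_a$ satisfy \textup{(A1)} and are bounded by $K$. Outside an event of probability $N^{-5}$, the following holds. If the configuration is regular and $F$ lies in a critical sector, then all three sums in \eqref{eq:three} are $\la N^{-1/400}$.
\end{lemma}

\begin{proof}
Let $\zeta=N^{-1/40}$. For an edge of a critical sector, let $P$ be the spectral projection of $W_e$ onto $[2-\zeta^2,\infty)$. We first show that, outside an event of probability $N^{-5}$,
\begin{equation}\label{eq:eth}
\|PB_aP\|\le|\langle B_a\rangle|+C\zeta\qquad\text{for all such edges and all }a .
\end{equation}
Apply \eqref{eq:bvh} with $Y=W_e$, $Y_0=\pm\zeta B_a$, $Q=(I-Y_0)^{-1}$ and $t=20\log N$. The variances of the $\xi_a$ are at most those of the Gaussian ensemble. Therefore $\sigma^2\le2$, $\nu^2\le2/d$, and
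\[
\E\,YQY\le\E\,H_\pi QH_\pi\le(\langle Q\rangle+\|Q\|/d)I .
\]
Also $\rho=2K/\sqrt N$. By \eqref{eq:crit}, the error term in \eqref{eq:bvh} is $o(\zeta^2)$. Expanding $\langle Q\rangle$ gives
\[
\lm(W_e\pm\zeta B_a)\le2+\zeta|\langle B_a\rangle|+C\zeta^2 .
\]
Testing this on unit vectors in the range of $P$ proves \eqref{eq:eth}.

Call $a$ exceptional if $|\langle B_a\rangle|>2\zeta$. This requires $i=j$ and $|\Tr\pi(g)|>\zeta m$. Since $\sum_g|\Tr\pi(g)|^2=n$, there are at most $N/(\zeta m)^2\le N^{1/10}$ exceptional classes. By \eqref{eq:theta}, they contribute $\la N^{1/10}\theta^3\le N^{-2/5}$ to each sum.

For the other classes, write $P^\perp=I-P$. For all vectors $x,x'$, \eqref{eq:eth} gives
\begin{equation}\label{eq:split}
|x^*Bx'|\le C\zeta\|x\|\|x'\|+2\|P^\perp x\|\|x'\|+2\|x\|\|P^\perp x'\| .
\end{equation}
Since $y\ge2-\zeta^2/2$, we have $\|P^\perp R\|\le2\zeta^{-2}$. Moreover $\zeta^{-3}\le d^{1/6}$ by \eqref{eq:crit}. Put $h_a=\|RBu\|+\|RBu'\|+d^{1/3}$. Then
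\[
\|u\|\la d^{1/6},\qquad\|P^\perp u\|\la\zeta d^{1/6},\qquad\|RBu\|\le h_a,\qquad\|P^\perp RBu\|\la\zeta h_a,
\]
and the same holds for $u'$. Apply \eqref{eq:split} to the pairs $(u,u')$, $(u,RBu')$ and $(RBu,RBu')$. By \eqref{eq:der},
\[
|\partial_aF|\la\zeta d^{2/3}N^{-1/2},\qquad|\partial_a^2F|\la\zeta d^{1/2}N^{-1}h_a,\qquad|\partial_a^3F|\la\zeta d^{1/3}N^{-3/2}h_a^2 .
\]
There are at most $kN$ classes, and $\|R\|_2^2\la d^{4/3}$. Schur orthogonality therefore gives $\sum_ah_a^2\la kNd^{2/3}$.

Now use the first bound of Lemma \ref{lem:four}, Cauchy--Schwarz for the second sum, and $d,\tilde d\le\sqrt{kN}$. The three sums over non-exceptional classes are, respectively,
\[
\la\zeta dN^{-1/2}\le\zeta k^{1/2},\qquad\la\zeta k^{1/2}\tilde d^{1/6}d^{5/6}N^{-1/2}\le\zeta k,\qquad\la\zeta kdN^{-1/2}\le\zeta k^{3/2}.
\]
By \eqref{eq:crit}, each is at most $N^{-1/40+9/400}=N^{-1/400}$.
\end{proof}

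\subsection{The interpolation}

\begin{proof}[Proof of Proposition \ref{prop:comp}]
List the observables of all edges as $F_1,\dots,F_J$, so that $J\le CN^3$. Put $\tau=\log(2J)$. Fix a smooth $\varphi:\R\to[0,1]$ equal to $1$ on $(-\infty,\frac12]$ and to $0$ on $[1,\infty)$. Define
\[
w_j=e^{\tau(F_j-2)},\qquad\Phi=\varphi\Big(\sum_jw_j\Big)
\]
on the set where $\lm(W_e)<y_e$ for all $e$, and put $\Phi=0$ elsewhere. Near the boundary of that set some resolvent entry is large, so $\Phi$ vanishes there and is smooth everywhere. By construction,
\[
\mathbf 1\{Z(y)\le\Lambda\}\le\Phi\le\mathbf 1\{Z(y)\le4\Lambda\}.
\]
It therefore suffices to show that $|\E\Phi(\xi)-\E\Phi(\xi')|\la N^{-\delta}$.

Take $\xi$ and $\xi'$ independent. Independently for each $a$, let $\xi_a^s$ be $\xi_a$ with probability $s$ and $\xi_a'$ otherwise. The family $\xi^s$ again satisfies (A1) and is bounded by $K$. The derivative of $\E\Phi(\xi^s)$ in $s$ is the sum over $a$ of the expected change in $\Phi$ when the $a$th variable is switched from $\xi_a'$ to $\xi_a$.

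Let $M_r(a)$ be the supremum of $|\partial_a^r\Phi|$ as the $a$th variable ranges over $[-K,K]$, the others being those of $\xi^s$. Put $\kappa_a=\E\xi_a^3-\E\xi_a'^3$, so that $|\kappa_a|\le4K$. Expand to third order around the value $0$ of the $a$th variable. Then move the third derivative back to the point $\xi^s$, which costs $O(K\,\E M_4(a))$. Fourth moments are at most $2K^2$, so
\begin{equation}\label{eq:taylor}
\Big|\frac{d}{ds}\E\Phi(\xi^s)\Big|\le\E\Big|\sum_a\kappa_a\partial_a^3\Phi(\xi^s)\Big|+CK^2\,\E\sum_aM_4(a)+C\,\E\sum_a{}^{\!*}M_2(a).
\end{equation}
The starred sum runs over classes where the two variances differ. By (A1) these are fixed classes, and they occur only if $G$ has at most one element of order two.

\emph{The terms of even order.} If $M_r(a)\ne0$, then some point of the segment has $\sum w_j\le1$, and so $Z(y)\le4\Lambda$ at that point. By Lemma \ref{lem:stable}, each observable varies by at most $1/\tau$ along the segment. Hence $\xi^s$ is regular, the weights $w_j$ along the segment are within a factor $e$ of their values at $\xi^s$, and $\sum w_j\le e$ at $\xi^s$.

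Let $f_{r,j}$ be the quantity $f_r$ for $F_j$ at $\xi^s$. Note that $K^2f_{2,j}\la1$ by \eqref{eq:theta}. The chain rule, H\"older's inequality and Lemma \ref{lem:stable} give
\[
M_4(a)\la\sum_jw_j\big(f_{1,j}^4+f_{2,j}^2+f_{3,j}^{4/3}+f_{4,j}\big)(a),\qquad M_2(a)\la\sum_jw_j\big(f_{1,j}^2+f_{2,j}\big)(a).
\]
The weights do not depend on $a$, so we may sum over $a$ using Lemma \ref{lem:four}. The last two terms of \eqref{eq:taylor} are
\[
\la K_0^2(km_*^2)^{5/6}/N+N^{-1/3}\la N^{-\delta}
\]
in either case of (A2).

\emph{The term of third order.} It vanishes unless $\sum w_j\le1$, in which case $\xi^s$ is regular. View $\Phi$ as a function of $(F_1,\dots,F_J)$. For $r\le3$, the absolute values of its partial derivatives of order $r$ sum to at most $C\tau^r$, and these derivatives do not depend on $a$. By the chain rule and H\"older's inequality, the term is thus $\la K$ times the largest of the sums in \eqref{eq:three}, taken over all pairs of observables.

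If $k=1$ and $K_0m_*\le N^{1/2-\delta}$, Lemma \ref{lem:three} bounds it by $\la K_0m_*/\sqrt N\le N^{-\delta}$.

If $K_0\le N^{1/1000}$, use Lemma \ref{lem:three} when $F$ is not in a critical sector and Lemma \ref{lem:crit} when it is. All the sums are then $\la N^{-1/500}$ outside an event of probability $N^{-5}$. On that event they are $\la1$, by Lemma \ref{lem:three}. So the term is $\la K_0N^{-1/500}\le N^{-\delta}$.

Integrating \eqref{eq:taylor} over $0\le s\le1$ completes the proof of the proposition, and with it that of Theorem \ref{thm:main}.
\end{proof}

\subsection{Proofs of the corollaries}

\begin{proof}[Proof of Corollary \ref{cor:circ}]
The group $\Z/n\Z$ has at most one element of order two. It has $n_1$ real characters and $n_2$ conjugate pairs of complex ones. So Theorem \ref{thm:main} gives \eqref{eq:circ}, and (1) follows.

For (2), put $\bar F=1-F_{2,k}$. The GUE eigenvalues form a determinantal process. Hence the number exceeding $x$ is a sum of independent Bernoulli variables, with total mean $2T(x)/n$ \cite[\S4.2]{AGZ}. Therefore
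\begin{equation}\label{eq:det}
1-e^{-2T(x)/n}\le\bar F(x)\le2T(x)/n,
\end{equation}
and $F_{2,k}^{n_2}=e^{-T}+o(1)$ uniformly. Along any sequence on which this quantity stays away from zero, $\bar F(x)\to0$. By the Tracy--Widom limit if $k\to\infty$, and trivially if $k$ is bounded, this forces $k^{2/3}(x-2)\to\infty$ and hence $F_{1,k}(x)\to1$. This proves the first assertion.

Let $h=-\log\bar F$ and $\gamma=\Phi_0^{-1}\circ F_{2,k}$. As in the proof of Lemma \ref{lem:anti}, $h$ is convex and $\gamma$ is concave. Moreover $h'=\gamma'\psi(\gamma)$, where $\psi=\Phi_0'/(1-\Phi_0)$. If $x<x'$ and both $h(x)$ and $h(x')$ are $\log n+O(1)$, then
\[
1\le\frac{h'(x')}{h'(x)}\le\frac{\psi(\gamma(x'))}{\psi(\gamma(x))}\to1,
\]
because $\psi(\gamma)\sim\gamma\sim\sqrt{2h}$. So $h$ is asymptotically affine on this range, uniformly in $k$. By \eqref{eq:det}, $h(b_0)=\log(n/2)+o(1)$ and $h(b_1)=h(b_0)+1+o(1)$. Hence $T(b_0+t(b_1-b_0))\to e^{-t}$ for each fixed $t$.
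\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:cayley}]
Put
\[
\xi_{\{g,g^{-1}\}}=\frac{\mathbf 1_S(g)+\mathbf 1_S(g^{-1})-2p}{\sqrt{2p(1-p)}} .
\]
This has variance $1$ if $g\ne g^{-1}$ and variance $2$ otherwise, and it is bounded by $2p^{-1/2}$. So (A1) and (A2) hold with $K_0=p^{-1/2}$. The mean of the adjacency matrix is a multiple of the all-ones matrix, which vanishes in every nontrivial sector. Theorem \ref{thm:main} with $J_1=\R$ gives the two formulas.

Under either hypothesis $np/m_*^{4/3}\to\infty$, so $|S|\le np(1+m_*^{-2/3})$ with probability tending to $1$. If also $p\le m_*^{-2/3}$, the Ramanujan bound then implies
\[
\lambda_2\le(2+Cm_*^{-2/3})\sqrt{2np(1-p)}.
\]
Each $\lm(H_\pi)$ exceeds $2+Cm_\pi^{-2/3}$ with probability bounded below by an absolute constant. By Landau's theorem, the number of irreducible representations tends to infinity with $n$. Hence the product tends to $0$.
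\end{proof}

\begin{remark}
We have not optimized the exponent $c$ or the moment assumptions. For $k=N$ and for circulant matrices with $k=1$, the limit laws are known under much weaker moment conditions \cite{LY,BS}. Finding the sharp condition for intermediate $k$ remains open.
\end{remark}

\begin{remark}
A barrier sees only the outermost eigenvalue, so the proof says nothing about the next eigenvalues within a sector. It also relies on Schur orthogonality over the whole group. It does not cover the more general link functions of \cite{VP}, or Cayley graphs of bounded degree.
\end{remark}

\end{document}
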